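\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Entropy Rates of Finely Quantized Gaussian Processes\\ via Additive Energy}
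\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tamir bounded the entropy rate of an integer-valued stationary process in terms of its power spectral density (PSD). We determine the asymptotic gap in this bound for the process obtained by rounding $\sigma X$ to the integers, where $X$ is a fixed zero-mean stationary Gaussian process with a nonzero PSD $S$, and $\sigma\to\infty$. The entropy rate eventually falls short of that of a Gaussian process with PSD $\sigma^2S+1/12$. If $S>0$ almost everywhere, the shortfall is $(3/100+o(1))\sum_k w_k^4$, where the $w_k$ are the Fourier coefficients of $1/(1+12\sigma^2S)$. In general, it converges to a constant that depends only on the zero set $Z$ of $S$. This constant is within universal factors of the additive energy of $Z$, and the ratio tends to $3/100$ as the normalized measure $|Z|$ tends to zero. The gap in Tamir's bound converges to this constant plus $\frac12|Z|\log2$. The proofs rest on a comparison between plain and dithered rounding, and on a dimension-free entropic Edgeworth estimate for linear images of the cube.
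\end{abstract}

\section{Introduction}

A stationary Gaussian process rounded to the nearest integer is a basic model of a digitized signal, and its entropy rate is the cost of storing the signal without loss. Before rounding, Kolmogorov's formula gives the differential entropy rate as an integral of the logarithm of the power spectral density (PSD). After rounding, no such formula is available, even for a first-order moving average (MA).

Tamir \cite{Tamir} proved that Kolmogorov's formula bounds the entropy rate of an integer-valued process from above, once $1/12$ is added to its PSD. He tested this bound on the quantized MA process by comparing it with other upper bounds. The comparison shows which bound is smaller, but not how far any of them is from the entropy rate. The objective of this work is to find that distance at fine resolution, for every zero-mean stationary Gaussian process $X$ with a nonzero PSD $S$. We round $\sigma X$, keep $S$ fixed, and let $\sigma\to\infty$. No smoothness or positivity is required of $S$, so unit roots and stop bands are allowed.

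The gap has two parts. The first is elementary: rounding itself adds about $1/12$ to the PSD, so the bound counts this constant twice. The second measures how much of the non-Gaussianity of the rounding error remains visible through the signal. We show that it is governed by the sum of the fourth powers of the coefficients of the Wiener filter that estimates this error. If $S>0$ almost everywhere, the second part is asymptotic to $3/100$ times that sum. If $S$ vanishes on a set $Z$ of positive measure, it converges to a positive constant. Up to universal factors, this constant is the additive energy of $Z$, which measures the solutions of $\lambda_1+\lambda_2=\lambda_3+\lambda_4$ in $Z$. In particular, the constant term of the entropy rate depends on where the stop bands are, and not only on their total width.

The description of rounding errors as white noise goes back to Bennett \cite{Bennett}; see \cite{VZ} for a finite-dimensional justification. Geiger and Koch \cite{GK} found the leading term $(1-|Z|)\log\sigma$ of the entropy rate. For a quantizer with subtractive dither, the additive noise model is exact \cite{ZF92}. Zamir and Feder used this to study bandlimited sources \cite{ZF95}, and their generalized entropy power inequality \cite{ZF93} bounds the non-Gaussianity of filtered noise by a multiple of the bandwidth. Weak non-Gaussian perturbations of Gaussian processes were studied to first order in \cite{PPV}, and higher-order scalar expansions appear in \cite{GWSV}. The closest work is that of Magland \cite{Magland}, who approximates the entropy rate by Kolmogorov's formula for the PSD $\sigma^2S+1/12$. His derivation replaces the rounding error by independent uniform noise, and then replaces that noise by Gaussian noise. We prove that the first replacement is asymptotically negligible compared with the second, and we evaluate the second.

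That evaluation is an entropic central limit theorem in which the dimension is proportional to the number of summands. Sharp expansions are known in fixed dimension \cite{BCG}, and upper bounds are known in high dimension \cite{BG,CFP}. For uniform summands and matrices with a small constant diagonal, we obtain the exact leading term with a relative error that does not depend on the dimension. To our knowledge, this is new.

Section \ref{SEC2} fixes the notation, and Section \ref{SEC3} introduces the quantities to be compared. The results are stated in Section \ref{SEC4} and applied to specific processes in Section \ref{SEC5}. The proofs are collected in the Appendixes.

\section{Notation Conventions}\label{SEC2}

Logarithms are natural. We write $H$ and $h$ for entropy and differential entropy, and $\bar H$ and $\bar h$ for their rates. The map $\Q$ rounds each coordinate to the nearest integer. Random vectors are set in boldface. The entries of $\bU$ are independent and uniform on $[-\frac12,\frac12]$, and $\bxi=\sqrt{12}\,\bU$ is the version with unit variances. The vectors $\bN,\bN',\bN''$ are standard Gaussian, with density $\phi$. These auxiliary vectors are independent of each other and of the signal. The order $\preceq$ is the positive semidefinite order, and $\osc f=\sup f-\inf f$.

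Frequencies are taken modulo $2\pi$. For an even integrable function $F$, we put
\[
\av F=\frac1{2\pi}\int_0^{2\pi}F(\lambda)\,\dd\lambda,\qquad
\widehat F(k)=\av{F(\lambda)\cos k\lambda},\qquad
T_n(F)=\big(\widehat F(i-j)\big)_{i,j=1}^n .
\]
A process has PSD $F$ if its covariance function is $\widehat F$; summability is not required. The normalized measure of a set $Z$ of frequencies is $|Z|=\av{\one_Z}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on their subscripts, unless stated otherwise. Constants implied by $O(\cdot)$ as $\sigma\to\infty$ may depend on $S$ and on the exponent shown.

\section{Preliminaries, Motivation, and Objectives}\label{SEC3}

\subsection{Preliminaries}

We use the Kolmogorov--Szeg\H{o} theorem \cite{GS} in the following form. If a stationary Gaussian process has an integrable PSD $F$ that is bounded away from zero, then $\mathrm{Var}(X_n\mid X_1,\ldots,X_{n-1})$ decreases to $\exp\av{\log F}$. Consequently, $\frac1n\log\det T_n(F)\to\av{\log F}$.

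Let $\bX$ be a Gaussian vector in $\R^n$, and let $f$ be the density of $\bX+\bU$. Then $\Q(\bX+a)=y$ with probability $f(y-a)$. Integrating over $a$ gives the dithering identity of \cite{ZF92}:
\begin{equation}\label{dither}
h(\bX+\bU)=\int_{[0,1]^n}H(\Q(\bX+a))\,\dd a .
\end{equation}

\begin{definition}
For a symmetric $n\times n$ matrix $0\preceq M\preceq I$, let
\[
\bV_M=M^{1/2}\bxi+(I-M)^{1/2}\bN,\qquad D_n(M)=\frac n2\log(2\pi e)-h(\bV_M).
\]
\end{definition}

The vector $\bV_M$ has identity covariance, so $D_n(M)$ is its Kullback--Leibler divergence from the standard Gaussian law. If $M$ is an orthogonal projection, $D_n(M)$ measures the non-Gaussianity of the corresponding projection of the cube. The next two lemmas are proved in Appendix A.

\begin{lemma}\label{Lem_cont}
If $0\preceq M'\preceq M\preceq I$, then
\[
0\le \frac{D_n(M)-D_n(M')}{n}\le 2\left(\frac{\tr(M-M')}{n}\right)^{1/3}.
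\]
\end{lemma}

\begin{lemma}\label{Lem_rate}
For every even measurable function $W$ with values in $[0,1]$, the limit
\[
\bar D(W)=\lim_{n\to\infty}\frac1nD_n(T_n(W))
\]
exists. If $X$ is a stationary Gaussian process with PSD $F$, then
\begin{equation}\label{dithered_rate}
\bar h(X+U)=\frac12\av{\log\left[2\pi e\left(F+\tfrac1{12}\right)\right]}-\bar D\!\left(\frac1{1+12F}\right).
\end{equation}
\end{lemma}

\begin{definition}
The additive energy of a bounded even function $W$ is $\En(W)=\sum_{k\in\mathbb Z}\widehat W(k)^4$.
\end{definition}

For a symmetric set $Z$, the number $\En(\one_Z)$ is the probability that $\lambda_1$, $\lambda_2$, $\lambda_3$ and $\lambda_1+\lambda_2-\lambda_3$ all lie in $Z$, for independent uniform frequencies $\lambda_1,\lambda_2,\lambda_3$. This is the usual additive energy of $Z$ \cite{TV}. It lies between $|Z|^4$ and $|Z|^3$.

\subsection{Motivation and Objectives}

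From now on, $X$ is a zero-mean stationary Gaussian process with an integrable PSD $S$ and $\av S>0$. We set
\[
Y^\sigma_n=\Q(\sigma X_n),\qquad Z=\{\lambda:S(\lambda)=0\},\qquad W_\sigma=\frac1{1+12\sigma^2S}.
\]
The function $W_\sigma$ is the frequency response of the Wiener filter that estimates $U$ from $\sigma X+U$. It decreases to $\one_Z$ as $\sigma\to\infty$.

The process $Y^\sigma$ has a PSD $\Phi_\sigma$ (see Appendix D), and \cite[Theorem 1]{Tamir} reads
\begin{equation}\label{Tamir_bound}
\bar H(Y^\sigma)\le\B(\sigma):=\frac12\av{\log\left[2\pi e\left(\Phi_\sigma+\tfrac1{12}\right)\right]}.
\end{equation}
The approximation of \cite{Magland} uses the PSD before rounding:
\[
\G(\sigma):=\frac12\av{\log\left[2\pi e\left(\sigma^2S+\tfrac1{12}\right)\right]}.
\]
Our objective is to determine $\B(\sigma)-\bar H(Y^\sigma)$ and $\G(\sigma)-\bar H(Y^\sigma)$ as $\sigma\to\infty$.

Even the sign of the second difference needs an argument, since fine rounding of a degenerate Gaussian vector need not act like independent noise. For example, let $\bX=(T,2T)$ with $T\sim\mathcal N(0,\sigma^2)$. Rounding cuts the $T$-axis periodically into cells of lengths $\frac12,\frac14,\frac14$, so
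\[
H(\Q(\bX))=h(T)+\tfrac12\log8+o(1).
\]
A Gaussian vector with the covariance of $\bX+\bU$ has entropy $h(T)+\frac12\log(5\pi e/6)+o(1)$, and $5\pi e/6<8$. Thus the entropy of the rounded vector exceeds both the Gaussian approximation and the dithered entropy at all sufficiently fine resolutions. We will see that this does not happen for the entropy rate of $Y^\sigma$.

\section{Main Results}\label{SEC4}

\subsection{The Entropy Rate and the Gap}

The following two theorems are proved in Appendix D.

\begin{theorem}\label{Thm_main}
Let $X$ be a zero-mean stationary Gaussian process with a nonzero PSD $S$, and let $\sigma\to\infty$.
\begin{enumerate}
\item[(a)] If $S>0$ almost everywhere, then
\[
\bar H(Y^\sigma)=\G(\sigma)-\left(\frac3{100}+o(1)\right)\En(W_\sigma).
\]
\item[(b)] In all cases,
\[
\bar H(Y^\sigma)=\G(\sigma)-\bar D(\one_Z)+o(1).
\]
There are universal constants $c,C>0$ such that
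\[
c\,\En(\one_Z)\le\bar D(\one_Z)\le C\,\En(\one_Z),\qquad
\left|\bar D(\one_Z)-\frac3{100}\En(\one_Z)\right|\le C|Z|^{1/3}\En(\one_Z).
\]
\end{enumerate}
\end{theorem}

Part (a) does not assume that $\log S$ is integrable, so it also covers processes whose differential entropy rate is $-\infty$. In part (b), the constant $\bar D(\one_Z)$ is identified as a limit and estimated. We do not have a closed form for it when $Z$ is a fixed set with $0<|Z|<1$.

\begin{theorem}\label{Thm_gap}
Let $X$ be as in Theorem \ref{Thm_main}. For every $a>0$ with $a|Z|<1-|Z|$,
\[
\B(\sigma)-\bar H(Y^\sigma)=\frac12\av{\log(1+W_\sigma)}+\bar D(W_\sigma)+O(\sigma^{-a}).
\]
In particular,
\[
\lim_{\sigma\to\infty}\left[\B(\sigma)-\bar H(Y^\sigma)\right]=\frac{|Z|}2\log2+\bar D(\one_Z),
\]
and the gap tends to zero if and only if $S>0$ almost everywhere.
\end{theorem}

Theorem \ref{Thm_main} shows that $\bar H(Y^\sigma)<\G(\sigma)$ for all large $\sigma$. At fine resolution, one may therefore use $\sigma^2S$ in place of $\Phi_\sigma$ in \eqref{Tamir_bound}, without computing any covariance of the rounded process.

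\subsection{Reduction to Dithered Quantization}

The first ingredient, proved in Appendix B, says that dither has very little effect on the entropy rate.

\begin{theorem}\label{Thm_dither}
Let $X$ be as in Theorem \ref{Thm_main}. For every $a>0$ with $a|Z|<1-|Z|$,
\[
\bar H(Y^\sigma)=\bar h(\sigma X+U)+O(\sigma^{-a}).
\]
\end{theorem}

If $S>0$ almost everywhere, the error is smaller than every negative power of $\sigma$. High precision is needed here, because $\En(W_\sigma)$ can be of order $\sigma^{-8}$. The proof introduces the dither one coordinate at a time. Once the later coordinates are dithered, shifting the current coordinate has the same effect as shifting its innovation. The entropy is then both smooth and rapidly periodic in that shift, so it is nearly constant. Innovations play a similar role in the analysis of lattice Gaussian sampling \cite{GPV}.

\subsection{A Dimension-Free Edgeworth Estimate}

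The second ingredient, proved in Appendix C, evaluates the last term of \eqref{dithered_rate}.

\begin{theorem}\label{Thm_Edge}
There are universal constants $c,C>0$ with the following properties. Let $n\ge1$ and $z\in(0,1]$, and let $0\preceq M\preceq I$ be an $n\times n$ matrix whose diagonal entries are at most $z$. Then
\begin{equation}\label{Edge}
\Big|D_n(M)-\frac3{100}\sum_{i,j}M_{ij}^4\Big|\le Cz^{1/3}\Big(\sum_{i,j}M_{ij}^4+nz^4\Big).
\end{equation}
For every even measurable $W$ with values in $[0,1]$,
\begin{equation}\label{Edge_rate}
\left|\bar D(W)-\frac3{100}\En(W)\right|\le C\av W^{1/3}\En(W),\qquad
c\,\En(W)\le\bar D(W)\le C\,\En(W).
\end{equation}
\end{theorem}

The number $3/100$ is $\kappa^2/48$, where $\kappa=-6/5$ is the excess kurtosis of the uniform law. If all diagonal entries equal $z$, then $nz^4\le\sum M_{ij}^4$, so \eqref{Edge} gives a relative error of order $z^{1/3}$. The projection onto $(1,\ldots,1)$ recovers the rate $3/(100n^2)$ that follows from \cite{BCG} for a normalized sum of $n$ uniform variables. For comparison, the inequality of \cite{ZF93} gives $\bar D(\one_Z)\le\frac12|Z|\log(\pi e/6)$. By \eqref{Edge_rate}, the true order lies between $|Z|^4$ and $|Z|^3$, according to the additive structure of $Z$.

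\section{Applications to Quantized Processes}\label{SEC5}

Throughout this section, $\delta=1/(\sqrt{12}\,\sigma)$.

\subsection{The Quantized Moving-Average and Autoregressive Processes}

Suppose first that $S$ is bounded away from zero. Then $W_\sigma/\delta^2\to1/S$ uniformly, and Theorems \ref{Thm_main}, \ref{Thm_gap} and \ref{Thm_Edge} give
\begin{equation}\label{regular}
\G(\sigma)-\bar H(Y^\sigma)\sim\frac3{100}\En(1/S)\,\delta^8,\qquad
\B(\sigma)-\bar H(Y^\sigma)\sim\frac12\av{1/S}\delta^2 .
\end{equation}
This covers the quantized-hidden autoregressive process of \cite{Tamir} when its two noise levels are scaled together. It also covers the MA process $S(\lambda)=1+\theta^2+2\theta\cos\lambda$ with $|\theta|<1$, for which
\[
\av{1/S}=\frac1{1-\theta^2},\qquad
\En(1/S)=\frac{1+\theta^4}{(1-\theta^4)(1-\theta^2)^4}.
\]
The case $|\theta|>1$ follows on replacing $(\sigma,\theta)$ by $(\sigma|\theta|,1/\theta)$.

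At the unit root $|\theta|=1$, both exponents in \eqref{regular} change. With $u=2\arsinh(\delta/2)$, we have
\[
\G(\sigma)=\frac12\log(2\pi e\sigma^2)+\frac u2,\qquad
|\widehat W_\sigma(k)|=\frac{\delta^2e^{-u|k|}}{2\sinh u}.
\]
Hence $\En(W_\sigma)\sim\delta^3/32$, and
\begin{align*}
\bar H(Y^\sigma)&=\frac12\log(2\pi e\sigma^2)+\arsinh\frac\delta2-\frac3{3200}\,\delta^3+o(\delta^3),\\
\B(\sigma)-\bar H(Y^\sigma)&\sim\frac{\sqrt2-1}2\,\delta .
\end{align*}
In \cite[Figure 3]{Tamir}, the bound \eqref{Tamir_bound} improves most on the conditional entropy bound near $\theta=1$. This is also where its own gap closes most slowly, at rate $\sigma^{-1}$ instead of $\sigma^{-2}$.

\subsection{Quantized Processes with a Stop Band}

Let $S=1-\one_Z$ and $z=|Z|$. Theorem \ref{Thm_main} gives
\[
\bar H(Y^\sigma)=\frac{1-z}2\log(2\pi e\sigma^2)+\frac z2\log\frac{\pi e}6-\bar D(\one_Z)+o(1).
\]
By Parseval's identity, $\En(\one_Z)=\av{(\one_Z*\one_Z)^2}$, where convolution is taken with respect to the normalized measure.

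If $Z$ is a single arc centered at $\pi$, as for a slightly oversampled low-pass signal, then $\En(\one_Z)=\frac23z^3$ for $z\le\frac12$. If $Z$ consists of two equal arcs centered at $\pm\pi/3$, then $\En(\one_Z)=\frac12z^3$ for small $z$. Therefore, as $z\to0$,
\[
\bar D(\one_Z)\sim\frac{z^3}{50}\quad\text{for one arc},\qquad
\bar D(\one_Z)\sim\frac{3z^3}{200}\quad\text{for the two arcs}.
\]
For a fixed small $z$, these two PSDs are rearrangements of each other, yet the difference of the entropy rates has a nonzero limit. Hence no expression of the form $\av{f_\sigma(S)}$, with $f_\sigma$ independent of $S$, gives $\bar H(Y^\sigma)$ up to $o(1)$ for all $S$.

\section*{Appendix A - Proofs of Lemmas \ref{Lem_cont} and \ref{Lem_rate}}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\paragraph{Proof of Lemma \ref{Lem_cont}.}
Since $M'\preceq M$, there is a contraction $A$ with $(M')^{1/2}=AM^{1/2}$. The channel $v\mapsto Av+(I-AA^{\mathsf T})^{1/2}\bN'$ preserves the standard Gaussian law. It also turns $(\bxi,\bV_M)$ into a copy of $(\bxi,\bV_{M'})$. By data processing,
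\begin{equation}\label{DPI}
D_n(M')\le D_n(M),\qquad I(\bxi;\bV_{M'})\le I(\bxi;\bV_M).
\end{equation}

Let $t\in[\frac12,1)$. We have $D_n(tM)=-\frac12\log\det(I-tM)-I(\bxi;\bV_{tM})$, and likewise for $M'$. By \eqref{DPI} for the pair $tM'\preceq tM$, and the concavity of $\log\det$,
\begin{equation}\label{A2}
D_n(tM)-D_n(tM')\le\frac12\log\frac{\det(I-tM')}{\det(I-tM)}\le\frac{\tr(M-M')}{2(1-t)}.
\end{equation}

Next, put $\varepsilon^2=(1-t)/t$. Then $t^{-1/2}\bV_{tM}$ has the law of
\[
\tilde\bV=M^{1/2}(\bxi+\varepsilon\bN')+(I-M)^{1/2}(\bN+\varepsilon\bN'').
\]
Data processing gives
\[
h(\tilde\bV)-h(\bV_M)=I(\bN',\bN'';\tilde\bV)\le n\,[h(\xi_1+\varepsilon N_1')-h(\xi_1)]+\frac n2\log(1+\varepsilon^2).
\]
Let $r(x)$ be the distance from $x$ to $[-\sqrt3,\sqrt3]$. Then $\E\,r(\xi_1+\varepsilon N_1')\le\varepsilon^2/(4\sqrt3)$. Gibbs' inequality with the density $e^{-r(x)/\varepsilon}/(2\sqrt3+2\varepsilon)$ bounds the square bracket by $\varepsilon/\sqrt3+\varepsilon/(4\sqrt3)\le\varepsilon$. Since $t(1+\varepsilon^2)=1$, we obtain
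\begin{equation}\label{A3}
D_n(M)-D_n(tM)\le n\varepsilon\le n\sqrt{2(1-t)}.
\end{equation}
Add \eqref{A2} and \eqref{A3}, and use $D_n(tM')\le D_n(M')$. For $M\ne M'$, the choice $2(1-t)=(\tr(M-M')/n)^{2/3}$ gives the lemma. \qed

\paragraph{Proof of Lemma \ref{Lem_rate}.}
Suppose first that $W=1/(1+12F)$ with $F\ge0$ integrable, and put $M_n=T_n(1/W)^{-1}$. Let $\bX$ be Gaussian with covariance $T_n(F)$, and assume without loss of generality that it is centered. Then $(12M_n)^{1/2}(\bX+\bU)$ has the law of $\bV_{M_n}$, so
\begin{equation}\label{A4}
h(\bX+\bU)=\frac12\log\det\left[2\pi e\,T_n\left(F+\tfrac1{12}\right)\right]-D_n(M_n).
\end{equation}
For $x\in\R^n$, let $P_x(\lambda)=\sum_kx_ke^{\mathrm ik\lambda}$. Completing the square gives
\[
x^{\mathsf T}M_nx=\max_{y\in\R^n}\left[2x\cdot y-\av{|P_y|^2/W}\right]
=x^{\mathsf T}T_n(W)x-\min_{y\in\R^n}\av{|P_y-WP_x|^2/W}.
\]
Thus $M_n\preceq T_n(W)$. The even function $W$ can be approximated in $L^2(\dd\lambda/W)$ by cosine polynomials. Hence $(M_n)_{kk}\to\av W$ as $\min(k,n-k)\to\infty$, and $\tr(T_n(W)-M_n)=o(n)$. Lemma \ref{Lem_cont} now gives $D_n(T_n(W))=D_n(M_n)+o(n)$.

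The left side of \eqref{A4} is nonnegative and subadditive in $n$. Dividing by $n$ and applying the Kolmogorov--Szeg\H{o} theorem proves both the existence of $\bar D(W)$ and \eqref{dithered_rate}.

For general $W$, the function $\max(W,\varepsilon)$ has the form just treated. By Lemma \ref{Lem_cont}, using it in place of $W$ changes $D_n(T_n(W))/n$ by at most $2\varepsilon^{1/3}$, for every $n$. The limit therefore exists for $W$ as well. \qed

\section*{Appendix B - Proof of Theorem \ref{Thm_dither}}
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}

We first treat vectors with large innovations.

\begin{proposition}\label{Prop_innov}
Let $\bX$ be a Gaussian vector in $\R^n$, let $s\ge1$, and suppose that $\mathrm{Var}(X_i\mid X_1,\ldots,X_{i-1})\ge s^2$ for all $i$. Then, for every integer $j\ge1$,
\[
|H(\Q(\bX))-h(\bX+\bU)|\le C_j\,n\,s^{-j}.
\]
\end{proposition}

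\begin{proof}
The function $a\mapsto H(\Q(\bX+a))$ has period one in each coordinate. For $t\in\R$, let $F_i(t)$ be its average over the vectors $a=(0,\ldots,0,t,a_{i+1},\ldots,a_n)$ with $a_{i+1},\ldots,a_n\in[0,1]$. Then $F_n(0)=H(\Q(\bX))$ and $\int_0^1F_i=F_{i-1}(0)$ for $i\ge2$. Also, $\int_0^1F_1=h(\bX+\bU)$ by \eqref{dither}. It suffices to prove that $\osc F_i\le C_js^{-j}$ for each $i$.

Fix $i$. In the Cholesky representation of $\bX$, split the $i$th innovation into two independent halves. This gives
\[
\bX=\bX'+(\zeta+\zeta')v,\qquad v_1=\cdots=v_{i-1}=0,\qquad \tau:=v_i\ge s/\sqrt2,
\]
where $\bX',\zeta,\zeta'$ are independent and $\zeta,\zeta'$ are standard normal. Let $F_i^\circ$ be defined like $F_i$, with $\bX'+\zeta'v$ in place of $\bX$. If $|t-t'|\le1$, then $\Q(x+t)-\Q(x+t')$ takes at most two values as $x$ varies. Hence $\osc F_i^\circ\le\log2$.

For $b\in\R$ and $d=(0,\ldots,0,d_{i+1},\ldots,d_n)$, let $\bY_{b,d}=\Q(\bX+bv+d)$. Average the identity
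\[
H(\bY_{b,d})=H(\bY_{b,d}\mid\zeta)+I(\zeta;\bY_{b,d})
\]
over $d_{i+1},\ldots,d_n\in[0,1]$. By periodicity, this average absorbs any shift of the last $n-i$ coordinates. Thus
\begin{equation}\label{B1}
F_i(\tau b)=\E F_i^\circ(\tau b+\tau\zeta)+\mathcal I(b),
\end{equation}
where $\mathcal I(b)$ is the average of $I(\zeta;\bY_{b,d})$. The expectation multiplies the $m$th Fourier coefficient of $F_i^\circ$ by $e^{-2\pi^2\tau^2m^2}$. So the first term on the right has oscillation at most $Ce^{-\pi^2s^2}$. Equation \eqref{B1} also shows that $\mathcal I$ has period $1/\tau$.

We claim that $\mathcal I$ is smooth and $|\mathcal I^{(j)}|\le C_j$. Fix $d$, and set
\[
q_y(x)=\mathbb P\{\Q(\bX'+(x+\zeta')v+d)=y\},\qquad \bar q_y(b)=\E\,q_y(\zeta+b).
\]
Each $q_y$ is either identically zero, in which case we discard it, or smooth and positive. We have
\begin{equation}\label{B2}
I(\zeta;\bY_{b,d})=\sum_y\int\phi(x)\,q_y(x+b)\,\iota\;\dd x,\qquad
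\iota=\log\frac{q_y(x+b)}{\bar q_y(b)}.
\end{equation}
Put $A_m=q_y^{(m)}(x+b)/q_y(x+b)$ and $B_m=\bar q_y^{(m)}(b)/\bar q_y(b)$. The $j$th derivative of the integrand with respect to $b$ is
\[
\phi(x)\,q_y(x+b)\,\big[A_j\,\iota+\Pi_j(A_1,\ldots,A_j,B_1,\ldots,B_j)\big],
\]
where $\Pi_j$ is a fixed polynomial.

The factor $\phi(x)q_y(x+b)$ is the joint law of $(\zeta,\bY_{b,d})$. Under this law,
\[
A_m=\E[\mathrm{He}_m(\zeta')\mid\zeta,\bY_{b,d}],\qquad
B_m=\E[\mathrm{He}_m(\zeta')\mid\bY_{b,d}],
\]
where $\mathrm{He}_m$ is the $m$th Hermite polynomial. The absolute moments of $A_m$ and $B_m$ are therefore at most those of $\mathrm{He}_m(\zeta')$. The vector $\bY_{b,d}$ depends on $\zeta$ only through $\zeta+\zeta'$. Hence the conditional density of $\zeta$ given $\bY_{b,d}$ is a mixture of normal densities of variance $\frac12$, and $\iota\le\frac12(\log2+\zeta^2)$. Together with $\E e^{-\iota}\le1$, this gives $\E\iota^2\le C$.

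Thus, for every $j$, the $j$th derivative of the integrand in \eqref{B2} has absolute integral (including the sum over $y$) at most $C_j$, uniformly in $b$ and $d$. Fubini's theorem now justifies repeated differentiation, and proves the claim.

Every derivative of a smooth periodic function vanishes somewhere in each period. It follows that $\osc\mathcal I\le\tau^{-j}\sup|\mathcal I^{(j)}|\le C_js^{-j}$. By \eqref{B1}, the proof is complete.
\end{proof}

The process $\sigma X$ may have no innovations at all, so we add a little noise to it. Let $\bX=(X_1,\ldots,X_n)$, assume that $\sigma^2\av S\ge1$, and take $0<\varepsilon\le\frac12$. For a fixed $d\in\R^n$, put
\[
\Delta_i=\Q(\sigma X_i+\varepsilon N_i+d_i)-\Q(\sigma X_i+d_i).
\]
The density of $\sigma X_i$ modulo one is at most $2$, and $\int_0^1|\Q(x+t)-\Q(x)|\,\dd x=|t|$. Hence $\E|\Delta_i|\le2\varepsilon$. Gibbs' inequality with probabilities proportional to $\varepsilon^{|m|}$, $m\in\mathbb Z$, gives $H(\Delta_i)\le C\varepsilon\log(1/\varepsilon)$. Therefore
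\[
\big|H(\Q(\sigma\bX+\varepsilon\bN+d))-H(\Q(\sigma\bX+d))\big|\le Cn\,\varepsilon\log(1/\varepsilon).
\]
We use this at $d=0$, and also averaged over $d$ as in \eqref{dither}. The innovations of $\sigma\bX+\varepsilon\bN$ have variance at least $s^2=\exp\av{\log(\sigma^2S+\varepsilon^2)}$. If $s\ge1$, Proposition \ref{Prop_innov} yields
\begin{equation}\label{B3}
\big|\bar H(Y^\sigma)-\bar h(\sigma X+U)\big|\le C\varepsilon\log(1/\varepsilon)+C_js^{-j}.
\end{equation}
Choose $a'>a$ with $a'|Z|<1-|Z|$, and let $\varepsilon=\sigma^{-a'}$. For $\sigma\ge e$, the function $\log(\sigma^2S+\varepsilon^2)/(2\log\sigma)$ lies between $-a'$ and $1+\log(1+S)$. It tends to $-a'$ on $Z$ and to $1$ elsewhere. By dominated convergence,
\[
\frac{\log s}{\log\sigma}\longrightarrow1-|Z|-a'|Z|>0 .
\]
For sufficiently large $j$, the right side of \eqref{B3} is thus $O(\sigma^{-a})$. \qed

\section*{Appendix C - Proof of Theorem \ref{Thm_Edge}}
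\renewcommand{\theequation}{C.\arabic{equation}}\setcounter{equation}{0}

Write $\Gamma=\sum_{i,j}M_{ij}^4$. Suppose that $I-M$ is positive definite. Then $\bV=\bV_M$ has a smooth positive density $p$, and we define
\[
\ell=\log(p/\phi),\qquad \rho=\nabla\ell(\bV),\qquad J(M)=\E|\rho|^2 .
\]
The density $p$ is a Gaussian density convolved with a compactly supported law. So all derivatives of $\ell$ grow at most linearly, which justifies the integrations by parts against $p$ below.

\begin{proposition}\label{Prop_Fisher}
If $0<z\le\frac12$, $0\preceq M\preceq(1-z^{15})I$, and $M_{ii}\le z$ for all $i$, then
\[
\left|J(M)-\tfrac6{25}\Gamma\right|\le Cz^{1/3}(\Gamma+nz^4).
\]
\end{proposition}

\begin{proof}
Let $b_1,\ldots,b_n$ be the columns of $M^{1/2}$. Then $b_i\cdot b_j=M_{ij}$ and $\sum_ib_ib_i^{\mathsf T}=M\preceq I$. Hence, for $x\in\R^n$,
\begin{equation}\label{frame}
\Big|\sum_ix_ib_i\Big|^2\le|x|^2,\qquad \sum_i(b_i\cdot x)^2\le|x|^2 .
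\end{equation}
Put $e_i=b_i/\sqrt z$, so that $|e_i|\le1$, and let $\partial_i=e_i\cdot\nabla$. For a family $F=(F_i)_{i\le n}$ of random variables, write
\[
\|F\|_q=\Big(\frac1n\sum_i\E|F_i|^q\Big)^{1/q}.
\]
Call the family \emph{tame} if, for each finite $q\ge1$, this norm is bounded independently of $n$, $M$ and $z$. Sums, products and conditional expectations of tame families are tame. The family $(e_i\cdot\bV)$ is tame by the Marcinkiewicz--Zygmund inequality.

\medskip\noindent\emph{Step 1: integration by parts.}
We construct, for each $j\ge1$, a tame family $(\Xi_{i,j})_{i\le n}$ such that
\begin{equation}\label{IBP}
\E\big[k(\xi_i)\,\partial_i^jf(\bV)\big]=\E\big[k(\xi_i)\,\Xi_{i,j}\,f(\bV)\big]
\end{equation}
for all bounded measurable $k$ and all $f\in C_c^\infty(\R^n)$. Since the uniform density is discontinuous, we first split off a smooth part, as in \cite{BC}.

Let $\beta$ be the probability density proportional to $\exp(-1/(3-x^2))$ on $(-\sqrt3,\sqrt3)$, and zero elsewhere. It is smooth on $\R$, and each derivative of $\log\beta$ has finite moments of all orders under $\beta$. Fix $\omega\in(0,\frac12]$ such that $\omega\beta$ lies below the density of $\xi_1$. We may then generate each $\xi_l$ using an independent Bernoulli$(\omega)$ variable $\eta_l$. If $\eta_l=1$ we draw $\xi_l$ from $\beta$, and otherwise from the residual law. Define
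\[
A=I-M+\sum_l\eta_lb_lb_l^{\mathsf T},\qquad
A_i=A-\eta_ib_ib_i^{\mathsf T},\qquad
\Theta_i=e_i^{\mathsf T}A_i^{-1}e_i .
\]

Condition on all the $\eta_l$, on $\xi_i$, and on those $\xi_l$ with $\eta_l=0$. The remaining $\xi_l$ and the entries of $\bN$ have a smooth product density $\psi$. In the space of these variables, let $w$ be the vector with components $b_l^{\mathsf T}A_i^{-1}e_i$ along $\xi_l$ and $(I-M)^{1/2}A_i^{-1}e_i$ along $\bN$. Translation by $w$ moves $\bV$ by $A_iA_i^{-1}e_i=e_i$, and $|w|^2=\Theta_i$. Thus \eqref{IBP} holds with
\[
\Xi_{i,j}=(-1)^j\,\frac{(w\cdot\nabla)^j\psi}{\psi}.
\]
This is a fixed linear combination of products $L_{m_1}\cdots L_{m_r}$ with $m_1+\cdots+m_r=j$, where $L_m=(w\cdot\nabla)^m\log\psi$. For $q\ge2$, the conditional $L^q$ norm of $L_m$ is at most $C_{m,q}|w|^m$. When $m=1$, the terms of $L_m$ are independent and centered, so this follows from the Marcinkiewicz--Zygmund inequality. When $m\ge2$, it follows from Minkowski's inequality and $\sum_l|w_l|^m\le|w|^m$. It remains to show that $(\Theta_i)$ is tame.

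We use \cite[Lemma 3.4]{Tropp}, which states that independent bounded random symmetric matrices $K_l$ satisfy
\[
\E\tr\exp\Big(\sum_lK_l\Big)\le\tr\exp\Big(\sum_l\log\E e^{K_l}\Big).
\]
Take $K_0=-(I-M)/z$, and $K_l=-\eta_le_le_l^{\mathsf T}$ for $1\le l\le n$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, we have $\log\E e^{K_l}\preceq-\frac\omega2e_le_l^{\mathsf T}$ for $l\ge1$. Therefore $\E\tr e^{-A/z}\le ne^{-\omega/(2z)}$. If $\Pi$ is the spectral projection of $A$ onto $[0,\omega/4]$, it follows that
\[
\E\tr\Pi\le ne^{-\omega/(4z)}.
\]
Let $r\ge1$ be an integer. Jensen's inequality gives $\Theta_i^r\le e_i^{\mathsf T}A_i^{-r}e_i$. The matrix $A_i$ is independent of $\eta_i$ and equals $A$ when $\eta_i=0$, so $\E\Theta_i^r\le2\,\E[e_i^{\mathsf T}A^{-r}e_i]$. Since $A\succeq z^{15}I$, we have $A^{-r}\preceq(4/\omega)^rI+z^{-15r}\Pi$. Finally, $\sum_ie_ie_i^{\mathsf T}\preceq I/z$. Combining these facts,
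\[
\frac1n\sum_i\E\Theta_i^r\le2(4/\omega)^r+2z^{-15r-1}e^{-\omega/(4z)}\le C_r .
\]
This completes the construction.

Taking $k=1$ in \eqref{IBP} shows that
\[
P_{i,j}:=(-1)^j\,\frac{\partial_i^jp}{p}(\bV)=\E[\Xi_{i,j}\mid\bV].
\]
So the family $P_j=(P_{i,j})_i$ is tame. The variable $\ell_{i,j}:=\partial_i^j\ell(\bV)$ is a fixed polynomial in $P_{i,1},\ldots,P_{i,j}$, $e_i\cdot\bV$ and $|e_i|^2$. Hence $\ell_j=(\ell_{i,j})_i$ is tame for every $j\ge1$.

\medskip\noindent\emph{Step 2: a formula for $\rho$.}
Since $\E\xi_1^2=1$ and $\E\xi_1^4=9/5$, the functional
\[
g\longmapsto\E\left[\xi_1g(\xi_1)-g'(\xi_1)+\tfrac15g'''(\xi_1)\right]
\]
vanishes on polynomials of degree at most four. By Taylor's formula with integral remainder, it equals $\E[k(\xi_1)g^{(5)}(\xi_1)]$ for a fixed bounded function $k$.

Let $f$ be a smooth compactly supported vector field. Integrating by parts, first against $p$ and then in $\bN$, gives
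\[
\E[\rho\cdot f(\bV)]=\E[\bV\cdot f(\bV)-\operatorname{div}f(\bV)]
=\sum_i\E\big[\xi_i\,b_i\cdot f(\bV)-(b_i\cdot\nabla)(b_i\cdot f)(\bV)\big].
\]
Apply the preceding one-dimensional identity to $b_i\cdot f(\bV)$ as a function of $\xi_i$, and then use \eqref{IBP}. Since $f$ is arbitrary,
\begin{equation}\label{score}
\rho=\sum_ib_i\left(-\tfrac15z^{3/2}P_{i,3}+z^{5/2}R_i\right),\qquad
R_i=\E[k(\xi_i)\Xi_{i,5}\mid\bV],
\end{equation}
and $(R_i)$ is tame. The first inequality in \eqref{frame} gives $J(M)\le Cnz^3$. The second then gives
\begin{equation}\label{first}
\|\ell_1\|_2^2=\frac1{nz}\sum_i\E(b_i\cdot\rho)^2\le\frac{J(M)}{nz}\le Cz^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the higher derivatives of $\ell$ are also small.}
Let $a_j$ be the supremum of those $a\in[0,1]$ for which $z^{-a}\|\ell_j\|_2$ is bounded independently of $n$, $M$ and $z$. Tameness shows that $a=0$ always qualifies, and \eqref{first} gives $a_1=1$. For a tame family $F$ and $0<\epsilon<1$, H\"older's inequality gives
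\begin{equation}\label{Holder}
\|\ell_jF\|_2\le\|\ell_j\|_2^{1-\epsilon}\,\big\||\ell_j|^\epsilon F\big\|_{2/\epsilon},
\end{equation}
and the last factor is bounded independently of $n$, $M$ and $z$.

Integration by parts yields
\[
\E\ell_{i,j+1}^2=-\E[\ell_{i,j}\ell_{i,j+2}]+\E[\ell_{i,j}\ell_{i,j+1}P_{i,1}].
\]
Averaging over $i$ and using the Cauchy--Schwarz inequality, we obtain
\[
\|\ell_{j+1}\|_2\le\big(\|\ell_j\|_2\,\|\ell_{j+2}\|_2\big)^{1/2}+\|\ell_jP_1\|_2 .
\]
By \eqref{Holder}, this implies $a_{j+1}\ge\min\{\frac12(a_j+a_{j+2}),\,a_j\}$. Suppose that $a_{j+1}<a_j$ for some $j$. Then $a_{j+2}-a_{j+1}\le a_{j+1}-a_j<0$. Repeating this argument would make the sequence negative, which is impossible. Hence $a_j=1$ for all $j$.

Now expand $P_{i,3}$ using $p=\phi e^\ell$. The part that does not involve $\ell$ is
\[
H_i=(e_i\cdot\bV)^3-3|e_i|^2\,e_i\cdot\bV .
\]
Every other term is one of $\ell_{i,1},\ell_{i,2},\ell_{i,3}$ times a tame factor. Since $a_1=a_2=a_3=1$, inequality \eqref{Holder} gives $\|P_3-H\|_2\le Cz^{5/6}$. Put $\Psi=z^{3/2}\sum_ib_iH_i$. From \eqref{score} and \eqref{frame},
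\begin{equation}\label{approx}
\E\left|\rho+\tfrac15\Psi\right|^2\le Cn\,z^{4+2/3}.
\end{equation}

\medskip\noindent\emph{Step 4: the second moment of $\Psi$.}
Let $b_{n+1},\ldots,b_{2n}$ be the columns of $(I-M)^{1/2}$, and put $\xi_{n+l}=N_l$. Then $\bV=\sum_{l\le2n}b_l\xi_l$ and $\sum_{l\le2n}b_lb_l^{\mathsf T}=I$. The tensor $T=\sum_{i\le n}b_i^{\otimes4}$ has squared Hilbert--Schmidt norm $\Gamma$. So the vectors $t_{lmr}=T(b_l,b_m,b_r,\cdot)$ satisfy $\sum_{l,m,r\le2n}|t_{lmr}|^2=\Gamma$. Expanding,
\[
\Psi=6\sum_{l<m<r}t_{lmr}\,\xi_l\xi_m\xi_r+3\sum_{l\ne m}t_{llm}(\xi_l^2-1)\xi_m+\sum_lt_{lll}(\xi_l^3-3\xi_l).
\]
The displayed random coefficients are pairwise orthogonal, by independence and symmetry. If all the $\xi_l$ were Gaussian, we would get $\E|\Psi|^2=6\Gamma$. The actual value differs only through the terms of the last two sums with $l\le n$. For these, $|b_l|^2\le z$. Hence
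\[
\big|\E|\Psi|^2-6\Gamma\big|
\le C\sum_{l\le n}\|T(b_l,b_l,\cdot,\cdot)\|_{\mathrm{HS}}^2
\le Cz\sum_{l\le n}\|T(b_l,\cdot,\cdot,\cdot)\|_{\mathrm{HS}}^2\le Cz\Gamma .
\]
Together with \eqref{approx} and the Cauchy--Schwarz inequality, this proves the proposition.
\end{proof}

We now prove \eqref{Edge}. It is immediate for $z>\frac12$, since $D_n(M)\le2n$ by Lemma \ref{Lem_cont}. For $z\le\frac12$, put $t=1-z^{15}$. Lemma \ref{Lem_cont} gives $0\le D_n(M)-D_n(tM)\le2nz^5$. The vector $\bV_{uM}$ has the law of $\sqrt u\,\bV_M+\sqrt{1-u}\,\bN'$. So de Bruijn's identity along the Ornstein--Uhlenbeck flow (see, e.g., \cite{LNP}) reads
\[
D_n(tM)=\int_0^t\frac{J(uM)}{2u}\,\dd u .
\]
For $0<u\le t$, Proposition \ref{Prop_Fisher} applies to $uM$ with $uz$ in place of $z$. It gives
\[
\left|J(uM)-\tfrac6{25}u^4\Gamma\right|\le Cu^4z^{1/3}(\Gamma+nz^4).
\]
The main term integrates to $\frac3{100}t^4\Gamma$, and $1-t^4\le4z^{15}$. This proves \eqref{Edge}.

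For \eqref{Edge_rate}, we may assume that $z=\av W>0$. Take $M=T_n(W)$. Then $\Gamma/n\to\En(W)\ge z^4$, which gives the first estimate and the upper bound. For the lower bound, apply the first estimate to $t_0W$, where $t_0\in(0,1)$ is a sufficiently small universal constant. By Lemma \ref{Lem_cont},
\[
\bar D(W)\ge\bar D(t_0W)\ge\frac{t_0^4}{100}\,\En(W).
\]
This completes the proof. \qed

\section*{Appendix D - Proofs of Theorems \ref{Thm_main} and \ref{Thm_gap}}
\renewcommand{\theequation}{D.\arabic{equation}}\setcounter{equation}{0}

\paragraph{Proof of Theorem \ref{Thm_main}.}
Theorem \ref{Thm_dither} and Lemma \ref{Lem_rate} give
\begin{equation}\label{D1}
\bar H(Y^\sigma)=\G(\sigma)-\bar D(W_\sigma)+O(\sigma^{-a})
\end{equation}
for every $a>0$ with $a|Z|<1-|Z|$. Such an $a$ exists because $S$ is nonzero.

Suppose that $|Z|=0$. Then $\av{W_\sigma}\to0$, so $\bar D(W_\sigma)\sim\frac3{100}\En(W_\sigma)$ by \eqref{Edge_rate}. Jensen's inequality gives
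\[
\En(W_\sigma)\ge\av{W_\sigma}^4\ge(1+12\sigma^2\av S)^{-4}.
\]
Taking $a=9$ in \eqref{D1} proves (a).

In general, Lemma \ref{Lem_cont} and dominated convergence give
\begin{equation}\label{D2}
0\le\bar D(W_\sigma)-\bar D(\one_Z)\le2\av{W_\sigma-\one_Z}^{1/3}\longrightarrow0 .
\end{equation}
Part (b) follows from \eqref{D1}, \eqref{D2} and \eqref{Edge_rate}. \qed

\paragraph{Proof of Theorem \ref{Thm_gap}.}
In this proof, $c$ and $C$ may depend on $S$. By \eqref{D1} and \eqref{D2}, it suffices to show that
\begin{equation}\label{D3}
\B(\sigma)=\frac12\av{\log\left[2\pi e\left(\sigma^2S+\tfrac16\right)\right]}+O(e^{-c\sigma^2}),
\end{equation}
because $(\sigma^2S+\frac16)/(\sigma^2S+\frac1{12})=1+W_\sigma$.

After rescaling $\sigma$, assume that $\av S=1$. Let $E(x)=\Q(x)-x$. Expand $E(\sigma x)$ in orthonormal Hermite polynomials, with coefficients $\alpha_k$. By symmetry, $\alpha_0=0$. The covariance function of $Y^\sigma$ is $(\sigma+\alpha_1)^2\widehat S+\sum_{k\ge2}\alpha_k^2\widehat S^{\,k}$. Hence $Y^\sigma$ has the PSD
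\[
\Phi_\sigma=(\sigma+\alpha_1)^2S+\sum_{k\ge2}\alpha_k^2S^{*k},
\]
where $S^{*k}$ is the $k$-fold normalized convolution.

The function $S*S$ dominates the self-convolution of $\min(S,1)$, which is continuous and nonzero. So $S*S$ is bounded below on an arc, and some convolution power of $S$ is bounded below on the whole circle. By Doeblin's argument, there is an $r\in(0,1)$ such that $\av{|S^{*k}-1|}\le Cr^k$ for all $k$.

Let $\zeta,\zeta'$ be jointly Gaussian and standard, with correlation $r$. The function $E$ has period one, mean zero and Fourier coefficients of modulus at most one. Hence
\[
\sum_k\alpha_k^2r^k=\E[E(\sigma\zeta)E(\sigma\zeta')]
\le\sum_{m,m'\ne0}e^{-2\pi^2\sigma^2(1-r)(m^2+m'^2)}=O(e^{-c\sigma^2}).
\]
In particular, $\alpha_1=O(e^{-c\sigma^2})$. The Fourier series of $E^2$ gives $\sum_k\alpha_k^2=\frac1{12}+O(e^{-c\sigma^2})$. Therefore
\[
\av{\left|\Phi_\sigma-(\sigma+\alpha_1)^2S-\tfrac1{12}\right|}=O(e^{-c\sigma^2}).
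\]
The function $x\mapsto\log(x+\frac1{12})$ is Lipschitz on $[0,\infty)$, so we may replace $\Phi_\sigma$ by $(\sigma+\alpha_1)^2S+\frac1{12}$ in $\B(\sigma)$ at a cost $O(e^{-c\sigma^2})$. Replacing $\sigma+\alpha_1$ by $\sigma$ then changes the logarithm by at most $2|\log(1+\alpha_1/\sigma)|$ at each frequency. This proves \eqref{D3}. \qed

\end{document}
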